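# Global Minimization of a Partly Convex Function When the Decomposition Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function on a convex body in $\mathbb R^k$ is assumed to be convex on each hyperplane of a parallel family, but the family is not given. For every fixed $k\ge5$ we prove that the number of function values a randomized algorithm needs to find an ε-optimal solution is of order $\varepsilon^{-(k-1)/2}$, up to logarithmic factors. If the slope of the hyperplanes is known to within ω, the order is $\varepsilon^{-1}(1+\omega/\varepsilon)^{(k-3)/2}$. For $k\le4$ our upper and lower bounds do not match.

**Key words.** Global optimization, partly convex functions, information complexity, cap coverings.

## 1. Introduction

We study the problem

$$F(x)\to\min_{x\in X},\tag{1}$$

where $X\subset\mathbb R^k$, $k\ge2$, is a convex body and $F$ has Lipschitz constant $L$ on $X$. Write $F^*$ for the optimal value and

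$$X_0^\varepsilon=\{x\in X\mid F(x)\le F^*+\varepsilon\}.$$

Sturua and Zavriev [1] solve (1) when the variables are decomposed as $x=(y,z)$ with $F$ convex in $y$. They move $z$ along a fine chain and keep $y$ close to the approximate minimizers of $F(\cdot,z)$. This quasioptimal trajectory is defined relative to the decomposition, which the algorithm must be told. We ask what that information is worth, in the case of one nonconvex variable.

Set $m=k-1$ and $x=(y,z)\in\mathbb R^m\times\mathbb R$.

ASSUMPTION 1.1. *There is $\theta_0\in\mathbb R^m$, $\|\theta_0\|\le\omega$, such that $F$ is convex on*

$$X\cap\{z=a+\langle\theta_0,y\rangle\}\qquad\forall a\in\mathbb R .$$

*The algorithm knows $X$, $L$ and $\omega\in[0,\sqrt m]$, but not $\theta_0$.*

The case $\omega=0$ is that of a known decomposition. Every hyperplane has slope of norm at most $\sqrt m$ when a suitable coordinate is taken as $z$. Hence $k$ runs with $\omega=\sqrt m$ cover a completely unknown family.

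DEFINITION 1.2. $N(\varepsilon,\omega)$ is the least number of evaluations of $F$ with which a randomized algorithm returns a point of $X_0^\varepsilon$ with probability at least $2/3$, for every $F$ satisfying Assumption 1.1. □

THEOREM 1.3. *Let $k\ge5$. There are $c_0,C_0>0$, depending only on $k$ and $X$, such that for $0<\varepsilon\le c_0L$ and $0\le\omega\le\sqrt m$*

$$c_0\,\frac L\varepsilon\Big(1+\frac{L\omega}\varepsilon\Big)^{\frac{k-3}2}\le N(\varepsilon,\omega)\le C_0\,\frac L\varepsilon\Big(1+\frac{L\omega}\varepsilon\Big)^{\frac{k-3}2}\ln^{C_0}\frac L\varepsilon .$$

*The lower bound remains valid if derivatives or subgradients of $F$ are also supplied.*

Thus the exponent of $1/\varepsilon$ is $1$ for a known decomposition and $(k-1)/2$ for an unknown one. Without any convexity it is $k$ (see [2]). For an unknown decomposition we know of no earlier upper bound better than the $\varepsilon^{-k}$ of a uniform grid. Following one trajectory for each slope in an ε-net gains nothing, since the net has about $\varepsilon^{-(k-1)}$ elements.

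Complexity bounds for a known splitting into convex and integer variables are given in [3]. Unknown subspaces have been studied for functions that are *constant* along them (see [4, 5]). The closest result is in [5], where ridge functions supported on spherical caps serve as hard instances. They yield the lower bound $\varepsilon^{-(k-1)/2}$ when $X$ is a ball and the direction is unrestricted. Our examples work inside any body and give the dependence on ω.

The main contribution is the upper bound. Its proof uses the net on a parallel body of Dudley [6] and Bronshtein and Ivanov [7], and is close in spirit to the cap coverings of [8]. Those methods concern convex bodies, whereas our level sets only have convex sections in one unknown direction.

Section 2 states a volume estimate for thin pieces of such sets, and Section 3 builds the algorithm on it. Section 4 gives the examples that prove the lower bound. Open cases are listed in Section 5.

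Throughout, after translating and scaling, $L=1$, and $X$ lies in the unit ball and contains the ball of radius $r$ about $0$. We take ε sufficiently small. The sign $\lesssim$ hides a factor depending only on $k$ and $r$, and $\lessapprox$ also hides a fixed power of $\ln(1/\varepsilon)$. Volume is denoted by $|\cdot|$. For a centrally symmetric set $K$, its dilate about its centre by the factor $b$ is $bK$.

## 2. Plates and the Cost of Sampling Them

DEFINITION 2.1. Let $E\subset\mathbb R^m$ be an ellipsoid, $\ell(y)=a+\langle\theta,y\rangle$ and $t>0$. The set

$$T=\{(y,z)\mid y\in E,\ |z-\ell(y)|\le t\}$$

is a *plate* with base $E$, slope θ and thickness $t$. Replacing $E$ by $RE$ gives the plate $T^R$. □

Set

$$M=8/r,\qquad t_n=2^{-n}r/4,\quad n=0,\dots,n_*,\qquad \tau=t_{n_*},$$

where $n_*$ is the first index with $4Mt_{n_*}\le\varepsilon$. A *grid plate* has one of the thicknesses $t_n$, and its other parameters come from the following finite sets:

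(a) θ lies in a fixed $\tau/2$-net of the ball $\|\theta\|\le\omega$;

(b) $a$ is a multiple of $\tau/2$ with $|a|\le2k$;

(c) $E$ lies in a fixed family of ellipsoids in the unit ball, such that every convex body $Y$ in the unit ball containing a ball of radius $\tau/\sqrt k$ satisfies $E\subset Y\subset2mE$ for some member $E$.

By John's theorem (recalled in Section 6) and rounding, these sets can be chosen so that there are $\varepsilon^{-O(1)}$ grid plates, each of volume at least $\varepsilon^{O(1)}$.

Let $A,\Lambda\ge1$ be constants, to be fixed in Lemma 3.1, and put $R=2^{m+11}kA$.

DEFINITION 2.2. A plate $T$ is *tight* for a set $S$ if

$$|S\cap T|\ge|T|/4,\qquad |S\cap T^R|\le4A|T|.\qquad\square$$

Let $\mathcal T$ be a family of plates. For each integer power of two $v$, let $\Omega_v(\mathcal T)$ be the union of the dilates $(R+1)\Lambda T$ over all $T\in\mathcal T$ with $v\le|T|<2v$. Define

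$$\operatorname{cost}\mathcal T=\sum_v|\Omega_v(\mathcal T)|/v .$$

This is roughly the number of random points needed to put one in each plate when overlapping plates share their points. The cost is subadditive in $\mathcal T$.

Write $U(\mathcal T)$ for the set of slopes occurring in $\mathcal T$. For an ellipsoid $E$ with centre $y_E$, put $\|\xi\|_E=\max_{y\in E}\langle\xi,y-y_E\rangle$.

DEFINITION 2.3. A plate $T\in\mathcal T$ with base $E$ and slope θ is *transversal* to $\theta'\in U(\mathcal T)$ if

$$\|\theta''-\theta\|_E\le k\|\theta'-\theta\|_E\qquad\forall\theta''\in U(\mathcal T).$$

The family of these plates is denoted by $\mathcal T[\theta']$. □

Set $p=\max\{1,(k-3)/2\}$.

THEOREM 2.4. *Let $\|\theta_0\|\le\omega$, and let $S\subset X$ be a compact set whose sections by all hyperplanes of slope $\theta_0$ are convex. Let $\mathcal T$ be a family of grid plates of thickness $t$, all tight for $S$. If $\theta_*\in U(\mathcal T)$ and $\|\theta_*-\theta_0\|\le t$, then*

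$$\operatorname{cost}\mathcal T[\theta_*]\le N_0:=C\varepsilon^{-1}(1+\omega/\varepsilon)^p\ln^C(1/\varepsilon),\tag{2}$$

*where $C$ depends only on $k$ and $r$.*

We postpone the proof to the Appendix. The theorem refutes any slope at which (2) fails. The next lemma shows that the whole family is cheap if no slope can be refuted. It uses the maximal-volume argument familiar from barycentric spanners [9].

LEMMA 2.5. *If $\operatorname{cost}\mathcal T[\theta']\le N_0$ for all $\theta'\in U(\mathcal T)$, then $\operatorname{cost}\mathcal T\le kN_0$.*

*Proof.* In the affine hull of $U(\mathcal T)$ take a simplex of maximal volume with vertices $\theta^i\in U(\mathcal T)$. It has at most $k$ vertices. By maximality, each $\theta''\in U(\mathcal T)$ has barycentric coordinates of absolute value at most 1. Hence, for a plate with base $E$ and slope θ,

$$\|\theta''-\theta\|_E\le k\max_i\|\theta^i-\theta\|_E .$$

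So the families $\mathcal T[\theta^i]$ cover $\mathcal T$. □

## 3. The Global Optimization Algorithm

Call a plate $T'$ a *successor* of $T$ if $T'\subset\Lambda T$ and $|T'|\ge|T|/\Lambda$. Central symmetry then gives $(T')^R\subset(R+1)\Lambda T$.

Start with the record point $\bar x=0$ and the family $\mathcal T_{-1}$ consisting of the single plate $\{\|y\|\le1,\ |z|\le1\}$. Let $H$ be a sufficiently large constant multiple of $\ln(1/\varepsilon)$. For $n=0,\dots,n_*$ perform the following steps.

1. Put $c=F(\bar x)$ and $S=\{x\in X\mid F(x)\le c+3Mt_n\}$. Both stay fixed during this stage.
2. In each nonempty $\Omega_v=\Omega_v(\mathcal T_{n-1})$ draw $\lceil H|\Omega_v|/v\rceil$ independent uniform points. Evaluate $F$ at those lying in $X$, and let $\bar x$ be the best point seen so far.
3. Consider each grid plate $T$ of thickness $t_n$ that is a successor of a member of $\mathcal T_{n-1}$. Using the sample for the volume class of one such member, estimate $|S\cap T|$ and $|S\cap T^R|$ by frequencies. Put $T$ into $\mathcal T_n$ if the first estimate is at least $|T|/2$ and the second is at most $2A|T|$.
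4. While some $\theta'\in U(\mathcal T_n)$ has $\operatorname{cost}\mathcal T_n[\theta']>N_0$, delete from $\mathcal T_n$ all plates of slope $\theta'$. Transversality always refers to the current family.

The output is $\bar x$. Steps 3 and 4 need no evaluations of $F$.

Fix a grid slope $\theta_*$ with $\|\theta_*-\theta_0\|\le\tau/2$.

LEMMA 3.1. *Under Assumption 1.1, the constants $A,\Lambda$ can be chosen, depending only on $k,r$, so that the following holds. Let $t=t_n$, $F^*\le c\le F^*+8Mt$ and $S=\{x\in X\mid F(x)\le c+3Mt\}$. Then there is a grid plate $T=T_n(c)$ of thickness $t$ and slope $\theta_*$ such that*

(i) *$T\subset S$, and $F\le F^*+4Mt$ on $T$;*

(ii) *$|S\cap T^R|\le A|T|$, whatever the value of $R\ge1$;*

(iii) *$T$ is a successor of $T_{n-1}(c')$ for every $c'$ admissible at stage $n-1$, or of the initial plate if $n=0$.*

*Proof.* Put $\pi(x)=z-\langle\theta_0,y\rangle$. For $x,x'\in X$ and $\eta=|\pi(x-x')|$ we have

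$$F\le\max\{F(x),F(x')\}+4\eta/r\quad\text{on }[x,x'].\tag{3}$$

For $\eta>r$ this is trivial. Otherwise multiply both points by $1-\eta/r$, and shift one of them along the $z$-axis by at most η so that π agrees at the two. They stay in $X$ and have each moved by at most $2\eta/r$. As $F$ is convex on the new segment, (3) follows.

Let $x^*$ be a minimizer and $x_t=(y_t,z_t)=(1-4t/r)x^*$. The ball of radius $4t$ about $x_t$ lies in $X$, and $F\le F^*+Mt$ on it. Let $z=\ell_t(y)$ be the hyperplane of slope $\theta_0$ through $x_t$, and set

$$Y=\{y\mid (y,\ell_t(y))\in X,\ F(y,\ell_t(y))\le c+2Mt\}.$$

This convex set contains the ball of radius $4t/\sqrt k$ about $y_t$. Choose a grid ellipsoid $E$ with

$$E\subset y_t+\tfrac14(Y-y_t)\subset2mE,\tag{4}$$

and a grid function ℓ of slope $\theta_*$ with $|\ell-\ell_t|\le t$ on the unit ball. These define $T$.

For $y\in E$ we have $(y,\ell_t(y))=\frac34x_t+\frac14x$, where $x\in X$ lies on the same hyperplane and $F(x)\le c+2Mt$. The ball of radius $3t$ about this point lies in $X$. Therefore $T\subset X$, and on $T$

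$$F\le\tfrac34(F^*+Mt)+\tfrac14(c+2Mt)+2t\le\tfrac34F^*+\tfrac14c+2Mt .$$

This proves (i).

Next we show that for every $b\ge1$ there is $b'=b'(b,k,r)$ such that

$$x=(y,z)\in X,\quad F(x)\le F^*+bt,\quad|\pi(x-x_t)|\le bt\quad\Longrightarrow\quad y\in b'E.\tag{5}$$

Shift $x_t$ along the $z$-axis by $-\pi(x-x_t)/b$ to get a point $x^-$. Then $x''=(bx^-+x)/(b+1)$ satisfies $\pi(x'')=\pi(x_t)$. By (3), $F(x'')\le F^*+b_1t$ for some $b_1=b_1(b,r)\ge M$. Convexity on $[x_t,x'']$ gives

$$y_t+\frac{M}{b_1(b+1)}(y-y_t)\in Y .$$

Now (5) follows from (4).

Points of $S\cap T^R$ satisfy the hypothesis of (5) with $b=11M$, which gives (ii).

For $n\ge1$, by (i) and $\|x_t-x_{2t}\|\lesssim t$, the points of each of $T_n(c)$ and $T_{n-1}(c')$ satisfy the hypothesis of (5) for the other plate, with $b\lesssim1$. Hence each plate lies in a bounded dilate of the other, which gives (iii). For $n=0$ it suffices to note that $T\subset X$ and $|T|\gtrsim1$. □

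THEOREM 3.2. *Let $k\ge2$ and let Assumption 1.1 hold. The algorithm always makes*

$$\lessapprox\varepsilon^{-1}(1+\omega/\varepsilon)^{p}$$

*evaluations of $F$, and $\bar x\in X_0^\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* After Step 4, Lemma 2.5 gives $\operatorname{cost}\mathcal T_n\le kN_0$. Also $\operatorname{cost}\mathcal T_{-1}\lesssim1$. Stage $n$ uses at most $2H\operatorname{cost}\mathcal T_{n-1}$ evaluations, and there are $O(\ln(1/\varepsilon))$ stages. This proves the first claim.

Condition on the history before a stage. For a plate $T$ examined in Step 3, a subset of $\Omega_v$ of volume $|T|$ receives at least $H/\Lambda$ points in expectation. By Chernoff's inequality, each of the following events has probability at most $2e^{-c_1H}$, with $c_1=c_1(k,r)>0$:

- $T$ is accepted although it is not tight;
- $T$ is rejected although $T\subset S$ and $|S\cap T^R|\le A|T|$.

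There are $\varepsilon^{-O(1)}$ grid plates. For our choice of $H$, with probability at least $1-\varepsilon$ none of these events ever occurs. Assume this is so.

We show by induction that at stage $n$ we have $c\le F^*+8Mt_n$ and that $T_n(c)$ survives. For $n=0$ the inequality holds because $F(0)-F^*\le1$. Given the inequality and the survival of the preceding plate, Lemma 3.1 shows that $T_n(c)$ is examined and accepted. All accepted plates are tight, so by Theorem 2.4 Step 4 never deletes the slope $\theta_*$. An accepted plate contains a sample point, so Lemma 3.1(i) gives

$$F(\bar x)\le F^*+4Mt_n .$$

This is the inequality needed at stage $n+1$. For $n=n_*$ it says that $\bar x\in X_0^\varepsilon$. □

## 4. Worst-Case Examples

Each example consists of a function $F^0\ge0$ and 1-Lipschitz functions $F^i$ satisfying Assumption 1.1, with $\min_XF^i\le-2\varepsilon$. The closures of the sets $\{F^i\ne F^0\}$ are pairwise disjoint.

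EXAMPLE 4.1. Take $F^0=0$ and

$$F^i=-\max\{0,\,2\varepsilon-|z-5i\varepsilon|\},\qquad 1\le i\le r/(5\varepsilon).$$

There are $\gtrsim\varepsilon^{-1}$ of these functions, all with $\theta_0=0$.

EXAMPLE 4.2. Let $\eta=80\varepsilon$ and $4\eta\le\omega\le1$. Set

$$G(y,z)=\omega\big(\|y\|^2-\sin(z/\omega)\big),\qquad F^0=\tfrac15\max\{G,0\}.$$

On a hyperplane of slope θ with $\|\theta\|\le\omega$, the Hessian of $G$ as a function of $y$ is

$$2\omega I+\omega^{-1}\sin(z/\omega)\,\theta\theta^{\mathsf T}\succeq\omega I.\tag{6}$$

Let $(y^i,z^i)$ run over all pairs in which $y^i$ belongs to a fixed maximal $3\sqrt{2\eta/\omega}$-separated subset of the ball $\|y\|\le r/4$, and

$$z^i=\omega(\arcsin\|y^i\|^2+2\pi j),\qquad j\in\mathbb Z,\quad 0\le j\le r/(8\pi\omega).$$

The number of pairs is

$$\gtrsim\omega^{-1}(\omega/\varepsilon)^{m/2}=\varepsilon^{-1}(\omega/\varepsilon)^{(k-3)/2}.$$

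Define

$$\theta^i=\frac{2\omega y^i}{\cos(z^i/\omega)},\qquad a_i(x)=z-z^i-\langle\theta^i,y-y^i\rangle,$$

$$\kappa_i=\max\{0,\,1-|a_i|/\eta\},\qquad F^i=\tfrac15\max\{G,\kappa_iG\}.$$

We have $\|\theta^i\|\le\omega$. On each hyperplane of slope $\theta^i$ the factor $\kappa_i\in[0,1]$ is constant, so $F^i$ is convex there.

The restriction of $G$ to $\{a_i=0\}$ vanishes at $y^i$ together with its gradient. By (6) and $|\partial G/\partial z|\le1$,

$$G(x)\ge\tfrac\omega2\|y-y^i\|^2-|a_i(x)| .$$

Hence on the set $\{F^i\ne F^0\}=\{\kappa_i>0,\ G<0\}$ we have

$$|G|<\eta,\qquad\|y-y^i\|<\sqrt{2\eta/\omega},\qquad|z-z^i|<\omega .$$

So the closures of these sets are disjoint. Since $\|\nabla G\|\le3$ on $X$ and $\|\nabla\kappa_i\|\le\sqrt2/\eta$, each $F^i$ is 1-Lipschitz. At the point $(y^i,z^i+\eta/2)\in X$ we have $G\le-\eta/4$ and $\kappa_i=1/2$, so $F^i\le-2\varepsilon$ there.

THEOREM 4.3. *For every $k\ge2$,*

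$$N(\varepsilon,\omega)\gtrsim\varepsilon^{-1}(1+\omega/\varepsilon)^{\max\{0,(k-3)/2\}},$$

*even if each query reveals the germ of $F$ at the query point.*

*Proof.* We use the standard argument with disjoint perturbations [2]. Fix the random choices of an algorithm making $N$ queries, and run it on $F^0$. It can succeed on $F^i$ only if one of these queries, or its output, lies in the closure of $\{F^i\ne F^0\}$. This happens for at most $N+1$ indices. Averaging over the random choices shows that $N+1$ is at least two thirds of the number of functions $F^i$.

Apply this to Example 4.1 and, when $\omega\ge320\varepsilon$, to Example 4.2 with $\min\{\omega,1\}$ in place of ω. □

For $k\ge5$ we have $p=(k-3)/2$, so Theorems 3.2 and 4.3 prove Theorem 1.3.

## 5. Conclusion

For fixed $k\ge5$, an uncertainty of order ε in the decomposition costs at most logarithmic factors. A larger uncertainty ω multiplies the number of evaluations by about $(\omega/\varepsilon)^{(k-3)/2}$. These bounds count evaluations only, and the algorithm is not proposed as a practical method.

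Two cases remain open. For $k=2,3,4$ and constant $\omega>0$, our upper bound has exponent 2, while the lower bounds have exponents $1$, $1$ and $3/2$. The loss occurs only in the case $h\ge w$ at the end of Section 6.

The second case is that of $d\ge2$ nonconvex variables and $m=k-d$ convex ones. In Example 4.2, add variables $\zeta\in\mathbb R^{d-1}$ and replace $|a_i|$ in $\kappa_i$ by $|a_i|+\|\zeta-\zeta^i\|$, with $\zeta^i$ ranging over a $3\eta$-separated set. This gives the lower bound $\varepsilon^{-(d-1+m/2)}$ for an unknown subspace. We have no matching algorithm.

## 6. Appendix

Here we prove Theorem 2.4. We use the following classical facts about a convex body $Q\subset\mathbb R^j$ (see [10]).

- There is an ellipsoid $E$ with $E\subset Q\subset jE$. If $Q$ is symmetric, $E$ can be taken concentric with it and $j$ replaced by $\sqrt j$ (John).
- If $Q$ is symmetric, its central section is largest among parallel hyperplane sections (Brunn).
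- $|Q-Q|\le4^j|Q|$ (Rogers–Shephard).
- A nonnegative affine function on $Q$ is at most $j+1$ times its value at the centroid.

LEMMA 6.1. *Let $B\subset\mathbb R^m$ be the unit ball of a norm, $Q\subset B$ a convex body, and $q$ a point of norm $s$. Then $|\operatorname{conv}(Q\cup\{q\})|\ge2^{-m-2}s|Q|$.*

*Proof.* Assume $s>0$, and let λ run over the multiples of $2/s$ in $[0,1/2]$. The sets $(1-\lambda)Q+\lambda q\subset B+\lambda q$ have disjoint interiors. There are at least $s/4$ of them, each of volume at least $2^{-m}|Q|$. □

Put $J=2m+1$.

LEMMA 6.2. *Let $Q_1,\dots,Q_J\subset\mathbb R^m$ be convex bodies of volume at most μ, and let $z_1,\dots,z_J\in\mathbb R$ have mutual distances at least δ. Let $\mathcal A$ be the set of affine maps $\lambda:\mathbb R\to\mathbb R^m$ with $\lambda(z_j)\in Q_j$ for all $j$. If $\max_j|z-z_j|\le\Delta$, then*

$$|\{\lambda(z)\mid\lambda\in\mathcal A\}|\lesssim(\Delta/\delta)^m\mu .$$

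*Proof.* The set $\mathcal A$ is compact and convex in a space of dimension $2m$. By John's theorem in its affine hull, it suffices to treat an ellipsoid contained in $\mathcal A$. The values of the maps of this ellipsoid at $z$ form a translate of the image of a unit ball under a matrix $V(z)$ that is affine in $z$. The squared volume of that image is a constant times $\det V(z)V(z)^{\mathsf T}$. It is therefore a polynomial in $z$ of degree at most $2m$, with values in $[0,\mu^2]$ at the points $z_j$. Lagrange interpolation gives the claim. □

**Change of coordinates.** Adopt the hypotheses of Theorem 2.4. There are $\lessapprox1$ volume classes, so we keep only the plates of $\mathcal T[\theta_*]$ with $v\le|T|<2v$, for one $v$. For such a plate, with base $E$ and slope θ, put

$$w=t+\|\theta-\theta_0\|_E .$$

Let Γ be the convex hull of $\pm(U(\mathcal T)-\theta_0)$ and the ball of radius $t$. Since $E$ lies in the unit ball, $\|\theta_*-\theta\|_E\le w$. Transversality then gives $\|\xi\|_E\le(k+1)w$ for all $\xi\in\Gamma$.

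Take a centred ellipsoid $\Gamma'$ with $\Gamma\subset\Gamma'\subset\sqrt m\,\Gamma$. Replace $z$ by $z-\langle\theta_0,y\rangle$, and change $y$ linearly so that $\max_{\xi\in\Gamma'}\langle\xi,y\rangle$ becomes its Euclidean norm. This preserves plates, their thickness and ratios of volumes.

In the new coordinates the sections $S_z=\{y\mid(y,z)\in S\}$ are convex, and $\|y\|\lesssim\omega+t$, $|z|\lesssim1$ on $S$. The slope σ and base $E$ of each plate satisfy

$$\|\sigma\|\le1,\qquad w=t+\|\sigma\|_E\lesssim1,\qquad\operatorname{diam}E\lesssim w.\tag{7}$$

A plate with centre $(y_0,z_0)$ occupies the heights $|z-z_0|\le w$.

For a unit vector $u$, the *depth* of $y\in S_z$ is $\delta_z^u(y)=\max_{y'\in S_z}\langle u,y'-y\rangle$. The *cap* $C_z(u,h)$ consists of the points of $S_z$ of depth at most $h$. For a plate with affine function ℓ, put

$$P_z=\{y\in S_z\mid|z-\ell(y)|\le t\}.$$

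LEMMA 6.3. *For each plate $T$ there are a unit vector $u$, a number $h=2^it$ with $i\in\{0,1,\dots\}$ and $h\lesssim\omega+t$, and a set $Z(T)$ of its heights of measure $\gtrsim w/\ln(1/\varepsilon)$, such that for $z\in Z(T)$:*

(i) *$P_z\subset RE$ and $|P_z|\gtrsim v/w$;*

(ii) *$P_z\subset C_z(u,h)$;*

(iii) *for each constant $b$, the cap $C_z(u,bh)$ has volume $\lesssim\mu:=hv/(tw)$, and its sections orthogonal to $u$ have diameter $\lesssim w$.*

*Proof.* The plate contains a double cone over its central horizontal section. So every horizontal section of $T$ has volume at most $k|T|/(2w)$. As $|S\cap T|\ge|T|/4$, the heights with

$$|P_z\cap E|\ge|T|/(16w)$$

have measure at least $w/(4k)$. If at such a height $P_z\not\subset\operatorname{int}RE$, then Lemma 6.1 gives $|P_z\cap RE|\ge2^{-m-6}R|T|/w$. Since $|S\cap T^R|\le4A|T|$, this happens on a set of measure at most $2^{m+8}Aw/R=w/(8k)$. The remaining heights have measure at least $w/(8k)$ and satisfy (i), with $P_z\subset\operatorname{int}RE$.

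Put $s=\|\sigma\|_E$, and suppose first that $s\le t/(64kR)$. Discard the heights with $|z-z_0|>t-Rs$, which have measure at most $w/(16k)$. At the others, $S_z\cap RE=P_z\subset\operatorname{int}RE$, so $S_z=P_z$ by convexity. Here $w\le2t$. Thus (ii) and (iii) hold with any $u$ and a suitable $h\lesssim t$.

Otherwise $s\gtrsim w$. By (7), the width of $E$ in the direction of σ is at least $2s$. Hence the sections of $RE$ orthogonal to σ have $(m-1)$-volume

$$\lesssim|E|/w\lesssim v/(tw).$$

By (i), the width of $P_z$ in that direction is therefore $\gtrsim t$.

Let Σ be the section of $S_z$, orthogonal to σ, that bisects this width. Then $\Sigma\subset P_z\subset RE$. Choose $u=\pm\sigma/\|\sigma\|$ so that the depth $h_0$ of Σ is at most half the width of $S_z$. We have $h_0\gtrsim t$ and $P_z\subset C_z(u,2h_0)$. Let $h$ be the least number $2^it\ge2h_0$ with $i\ge0$, so that $h\lesssim h_0$.

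A section of $S_z$ at depth less than $h_0$ lies in a homothet of Σ with ratio at most 2, centred at a deepest point. A section at depth between $h_0$ and $bh$ lies in a homothet of Σ with ratio at most $bh/h_0$, centred at a point of depth zero. This proves (iii).

The pair $(u,h)$ takes $O(\ln(1/\varepsilon))$ values as $z$ varies. Keep one that occurs on a set of largest measure. □

Fix $\rho\lesssim\omega+t$ so large that $\|y\|\le\rho$ on $S$ and $h\le\rho$ for all plates.

LEMMA 6.4. *Consider plates having the same $h$, the same $w$ up to a factor 2, and common heights $z_1,\dots,z_J\in Z(T)$. They can be divided into*

$$\lesssim K(w,h):=\min\{(\rho/h)^{(m-1)/2},\ (1+w/h)^{m-1}\}$$

*groups with the following property. For each group there are convex bodies $Q_1,\dots,Q_J$ of volume $\lesssim\mu$ such that $P_{z_j}\subset Q_j$ for all its plates and all $j$.*

*Proof.* We give one division for each term of the minimum.

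(1) For a plate, let $g_j$ be the centroid of $P_{z_j}$, and put $g=\sum_jg_j$ and $a=g+\rho u$. By Lemma 6.3(ii), $a$ lies within $Jh$ of the boundary of the convex body

$$S_{z_1}+\dots+S_{z_J}+\{\|y\|\le\rho\}.$$

This boundary is the image of a sphere of radius $(J+1)\rho$ under the nearest-point map, which is 1-Lipschitz. So the points $a$ can be divided into $\lesssim(\rho/h)^{(m-1)/2}$ groups of diameter $\lesssim\sqrt{\rho h}$.

Fix one plate in a group, and mark the data of any other by primes. Then

$$h\gtrsim\frac{\|a-a'\|^2}{4\rho}\ge\langle g-g',u-u'\rangle=\sum_j\big[\delta^u_{z_j}(g_j')+\delta^{u'}_{z_j}(g_j)-\delta^u_{z_j}(g_j)-\delta^{u'}_{z_j}(g_j')\big].$$

All depths are nonnegative, and each subtracted term is at most $h$. Hence $\delta^u_{z_j}(g'_j)\lesssim h$. By the centroid inequality, $P'_{z_j}\subset C_{z_j}(u,bh)$ for a constant $b$. Take this cap as $Q_j$.

(2) Put $r_0=c_2\min\{1,h/w\}$, with a small constant $c_2>0$, and consider the cubic lattice of mesh $r_0/\sqrt m$. We claim that for each plate and each $j$ there is a lattice point $u_j$ with $\|u_j-u\|\le r_0$ such that

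$$\Big\{y\in S_{z_j}\ \Big|\ \langle u_j,y\rangle\ge\min_{P_{z_j}}\langle u_j,\cdot\rangle\Big\}\subset C_{z_j}(u,3h).\tag{8}$$

If the right side is all of $S_{z_j}$, any nearby lattice point will do. Otherwise let $\Sigma'$ be the section at depth $3h$, and pick $q\in P_{z_j}$ and $q'\in\Sigma'$. The half-ball

$$\{u+\xi\mid\|\xi\|\le r_0,\ \langle\xi,q-q'\rangle\ge0\}$$

contains a ball of radius $r_0/2$, and hence a lattice point $u_j$. Both $P_{z_j}$ and $\Sigma'$ have diameter $\lesssim w$. So for $y\in P_{z_j}$ and $y'\in\Sigma'$,

$$\langle u_j,y-y'\rangle\ge2h-O(r_0w)>0 .$$

The left side of (8) is convex, contains $P_{z_j}$ and misses $\Sigma'$. This proves (8).

Group the plates by the tuple $(u_1,\dots,u_J)$. Its entries lie within $r_0$ of one unit vector, so there are $\lesssim r_0^{1-m}$ tuples. Within a group, the left sides of (8) are nested for each $j$. Take the largest as $Q_j$. □

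*Proof of Theorem 2.4.* Classify the plates by $h$ and by the dyadic range of $w$. There are $\lessapprox1$ classes. Split each class into $\lesssim1/w$ subclasses, so that all heights of the plates of one subclass lie in an interval $I$ of length $O(w)$.

Choose $z_1,\dots,z_J$ independently and uniformly in $I$. For a given plate, with probability $\gtrsim\ln^{-J}(1/\varepsilon)$, they all lie in $Z(T)$ and have mutual distances $\gtrsim w/\ln(1/\varepsilon)$. There are $\varepsilon^{-O(1)}$ plates, so some collection of $\lessapprox1$ tuples serves the whole subclass in this way. Fix a tuple, apply Lemma 6.4 to the plates it serves, and fix one of the resulting groups.

Let $T$ be a plate of this group. Let $D\subset\mathbb R^m$ be its central horizontal section, translated to the origin, so that $|D|\lesssim v/w$. Let $y=\gamma(z)$ be the line through the centre of $T$ and one of its highest points. Convexity and symmetry give

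$$(y,z)\in bT\quad\Longrightarrow\quad y-\gamma(z)\in2bD.\tag{9}$$

In particular $P_{z_j}\subset\gamma(z_j)+2RD$. The symmetric body $P_{z_j}-P_{z_j}$ thus lies in $4RD$ and has volume $\gtrsim|D|$. Applying Lemma 6.1 with this body as both $B$ and $Q$, and with $q\in D$, we obtain

$$D\subset b_2(P_{z_j}-P_{z_j})$$

for a constant $b_2$.

By (9), every point of $(R+1)\Lambda T$ lies on a line $y=\lambda(z)$ parallel to γ such that

$$\lambda(z_j)\in Q_j+b_3(Q_j-Q_j),\qquad j=1,\dots,J,$$

with a constant $b_3$. The bodies on the right depend only on the group and have volume $\lesssim\mu$. By Lemma 6.2, each horizontal section of the union of the dilated plates of the group has volume $\lessapprox\mu$. The union therefore has volume $\lessapprox w\mu=hv/t$.

Summing over groups, tuples, subclasses and classes, and dividing by $v$, gives

$$\operatorname{cost}\mathcal T[\theta_*]\lessapprox\frac1t\ \sup_{w\ge t,\ t\le h\le\rho}\ \frac hw\,K(w,h).$$

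Finally,

$$\frac hw\,K(w,h)\lesssim\begin{cases}h/w\le\rho/t,&w\le h,\\[2pt](w/h)^{m-2}\le\max\{1,(\rho/h)^{(m-2)/2}\},&h\le w\le\sqrt{\rho h},\\[2pt](\rho/h)^{(m-2)/2},&w\ge\sqrt{\rho h}.\end{cases}$$

Each bound is at most $(\rho/t)^p$. Since $\rho\lesssim\omega+t$ and $t\gtrsim\varepsilon$, inequality (2) follows. □
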